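# How Much Must a Learned Ambiguity Ball Be Enlarged? A Spectral Law for Robust Out-of-Distribution Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust out-of-distribution stochastic optimization hedges against a ball of kernel mean embeddings, fitted to $N$ inclusive and exclusive distribution clusters. Its coverage guarantees concern a larger ball, whose squared radius is increased by some $\gamma\gg N^{-1/2}$. This paper asks how much of the enlargement is needed. We first show that it cannot be removed. For every kernel of infinite rank there are fixed meta-distributions under which the fitted ball covers at most half of the targets, and its coverage tends to zero along a subsequence of sample sizes. We then show that the necessary amount is governed by a worst-case Mercer eigenvalue of the kernel, with index proportional to $N$. For coverage within $\varepsilon$ of the nominal level, the smallest admissible enlargement has exact order $\varepsilon(\varepsilon N)^{-2s/d}$ for Matérn kernels of Sobolev order $s$ in dimension $d$. For Gaussian kernels it equals $\exp\{-\Theta((\varepsilon N)^{1/d}\log(\varepsilon N))\}$. The upper bounds are two-sided, allow learned kernel weights, and impose no condition on the meta-distributions.

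## 1 Introduction

A decision maker who cannot observe the distribution of an uncertain quantity $\boldsymbol\xi$ may solve

$$\min_{\mathbf x\in\mathcal X}\ \sup_{\mathbb Q\in\mathcal U}\ \mathbb E_{\boldsymbol\xi\sim\mathbb Q}\{f(\mathbf x,\boldsymbol\xi)\}.\tag{1.1}$$

The optimal value bounds the true cost of the decision whenever the ambiguity set $\mathcal U$ contains the target distribution. Robust out-of-distribution stochastic optimization (RooDSO) [12] treats the target and some related sources as independent draws from a meta-distribution, and takes for $\mathcal U$ a ball fitted to the kernel mean embeddings of the sources. Han [10] adds *exclusive* clusters, which the ball should avoid, using the small-sphere–large-margin program of [13]. The resulting model, RooDSO-HIEDC, also learns the kernel.

A hyperparameter budget $\tau^+$ limits the fraction of inclusive training clusters left outside the ball. One would like a new target to be missed about as rarely. What is proved in [10, Theorem 6] is that, once the squared radius is increased by $\gamma$, the target is missed with probability at most $\tau^++O(1/(\gamma\sqrt N))$, up to a confidence term. This leads to the following problem.

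**Problem 1.** *Given the kernel, the numbers of clusters and a tolerance $\varepsilon$, find the smallest enlargement $\gamma$ for which the target is missed with probability at most $\tau^++\varepsilon$, whatever the meta-distributions. In particular, decide whether $\gamma=0$ suffices asymptotically.*

### Motivation

**The certified set differs from the deployed set.** The program solved in [10, Section 3] uses $\gamma=0$, where the coverage bound is vacuous. Scenario theory treats this case in finite dimension [4]. For kernel machines it gives a posteriori certificates based on the observed number of support vectors [5], but it does not say whether that number stays near the budget.

**General tools give different scales.** Uniform stability arguments [3] work at the scale $1/N$. Spectral margin bounds [14, 19] measure the capacity of a norm ball of the kernel space, and so work at the scale of the square root of an eigenvalue. For Matérn kernels this is $N^{-s/d}$. The true scale $N^{-2s/d}$ turns out to be below both.

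**Leave-one-out analysis needs a counting bound.** The relation between leave-one-out errors and dual multipliers is well established [9, 17]. In infinite dimension, however, every training point can be a support vector [11]. We therefore need to count the clusters that lie *more than $\gamma$* outside the ball fitted without them.

### Contributions

- **Failure without enlargement.** With one kernel, the fitted ball attains its nominal coverage asymptotically for all meta-distributions if and only if the kernel has finite rank (Theorems 3 and 4).
- **Two-sided spectral guarantees.** A determinant inequality bounds the number of leave-one-out violations in every sample (Theorem 4). Theorem 5 gives a high-probability counterpart.
- **A matching lower bound.** For every kernel, exclusive clusters that mirror the inclusive ones force an enlargement of the order of an eigenvalue (Theorem 6). This answers Problem 1 for Matérn and Gaussian kernels, and at fixed tolerance for every kernel up to constants in the value and the index (Corollary 7).

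**Structure.** Section 2 presents the model and the relevant spectrum. Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A.

**Notation.** We write $\mathcal P(\Xi)$ for the probability measures on $\Xi$, $\Delta_M$ for the simplex, and $x_\pm=\max\{\pm x,0\}$. The $n$-th largest eigenvalue of a positive operator is $\operatorname{eig}_n$, taken to be zero beyond the rank. Positive constants $c,C$ depend only on the kernels and the hyperparameters, and may change from line to line.

## 2 Methodology

### 2.1 The learned ball and its multipliers

Let $k_1,\dots,k_M$ be kernels on $\Xi$, with reproducing kernel Hilbert spaces $\mathcal H_m$ and mean embeddings $\mu_{m,\mathbb P}$. We observe $N^+$ inclusive clusters drawn from a meta-distribution $\Psi^+$ and $N^-$ exclusive clusters drawn from $\Psi^-$, all independently. Put $N=N^++N^-$. As in [10, Theorem 6], the embeddings of the clusters are known.

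A ball is described by $\vartheta=(\boldsymbol\beta,z,R^2,t)$, with weights $\boldsymbol\beta\in\Delta_M$, centers $z_m\in\mathcal H_m$, squared radius $R^2\in\mathbb R$ and margin $t$. Its score is

$$h(\mathbb P)=\sum_{m=1}^M\beta_m\|\mu_{m,\mathbb P}-z_m\|^2-R^2 .$$

Each cluster $\mathbb P_j$ has a sign, a weight and a residual:

$$(\varsigma_j,w_j,r_j)=\begin{cases}(+1,\ 1,\ h(\mathbb P_j))&\text{if it is inclusive},\\ (-1,\ b,\ t-h(\mathbb P_j))&\text{if it is exclusive}.\end{cases}$$

After multiplication by two, the learning problem of [10] reads

$$\min_{\vartheta:\ t\ge0}\ J(\vartheta):=N\nu R^2-N\eta t+2\lambda\|\boldsymbol\beta\|^2+\sum_jw_j(r_j)_+ .\tag{HIEDC}$$

Ties between minimizers may be broken by any measurable rule. The budgets and the nominal error levels are

$$a^+=N(\nu+\eta),\qquad a^-=N\eta/b,\qquad \tau^\pm=a^\pm/N^\pm .$$

**Assumption 1.** *The space $\Xi$ is compact metric. The kernels are continuous, positive semidefinite and not all zero. The hyperparameters $\nu,\eta,b,\lambda>0$ are fixed, and $\tau^\pm<1$.*

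This assumption is in force throughout, and it implies $N^\pm\ge cN$. Theorems 3–5 also hold for the *inclusive-only model* of [12], where $N^-=\eta=0$. In that case every mention of $t$ and of exclusive clusters is deleted from the statements and proofs.

The *relaxed problem* is (HIEDC) without the constraint $t\ge0$.

**Lemma 1 (Multipliers and growth).** *The relaxed problem has a minimizer, and every minimizer of (HIEDC) with $t>0$ is one. For each relaxed minimizer $\hat\vartheta$, with residuals $\hat r_j$, there are multipliers $\alpha_j\in[0,1]$ such that:*

1. *they sum to $a^+$ over the inclusive family and to $a^-$ over the exclusive family;*
2. *$\alpha_j=1$ if $\hat r_j>0$, and $\alpha_j=0$ if $\hat r_j<0$;*
3. *$\hat z_m=(N\nu)^{-1}\sum_j\varsigma_jw_j\alpha_j\mu_{m,\mathbb P_j}$, which we take as the definition of $\hat z_m$ when $\hat\beta_m=0$.*

*Moreover, every $\vartheta$ satisfies*

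$$J(\vartheta)-J(\hat\vartheta)\ \ge\ \mathcal E(\vartheta)+\sum_jw_j\big[(r_j)_+-\alpha_jr_j\big],\tag{2.1}$$

*where $\mathcal E(\vartheta)=N\nu\sum_m\beta_m\|z_m-\hat z_m\|^2+2\lambda\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|^2$. If $M=1$, conditions 1–3 alone imply (2.1). All of this remains true when clusters are added and the coefficients of $J$ are kept fixed.*

The right side of (2.1) is nonnegative. Hence for $M=1$, conditions 1–3 certify optimality. They also show that every minimizer has the same center and satisfies condition 2 with the same multipliers.

The enlarged ambiguity set is $\mathcal U_\gamma=\{\mathbb Q:h(\mathbb Q)\le\gamma\}$. We study the errors

$$\operatorname{err}^+_\gamma=\Psi^+\{h>\gamma\},\qquad \operatorname{err}^-_\gamma=\Psi^-\{h<t-\gamma\}.$$

The first is the probability that the target lies outside $\mathcal U_\gamma$. When $t>\gamma$, the second bounds the probability that an incompatible distribution enters $\mathcal U_0$. The budgets need not bind when $t=0$, so we follow [10] in restricting attention to positive margins:

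$$\overline{\operatorname{err}}^{\,\pm}_\gamma=\mathbb E\big[\operatorname{err}^\pm_\gamma\,\mathbf 1\{t>0\}\big].$$

Problem 1 asks for the *critical enlargement*

$$\gamma^\star(\varepsilon)=\inf\Big\{\gamma\ge0:\ \sup_{\Psi^+,\Psi^-}\overline{\operatorname{err}}^{\,+}_\gamma\le\tau^++\varepsilon\Big\}.$$

### 2.2 The worst-case spectrum

Let $\phi$ be the feature map of $k=\sum_mk_m$ in $\mathcal H=\bigoplus_m\mathcal H_m$, and let $\mu_{\mathbb P}=(\mu_{m,\mathbb P})_m$. Define

$$\Lambda_n=\sup_{\mathbb P\in\mathcal P(\Xi)}\operatorname{eig}_n\Big(\int\phi\otimes\phi\,\mathrm d\mathbb P\Big),\qquad \bar\Lambda_n=(\Lambda_1\cdots\Lambda_n)^{1/n}.$$

Thus $\Lambda_n$ is the supremum of the $n$-th Mercer eigenvalue of $k$ over all reference measures. Taking traces gives $\Lambda_n\le C/n$.

**Lemma 2 (Properties of the spectrum).**

*(a) The Gram matrix of any $T$ mean embeddings, for $k$ or for one $k_m$, has $\operatorname{eig}_n\le T\Lambda_n$.*

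*(b) Let $o,e\in\mathcal H$, and let $\Pi$ be the projection onto $e^\perp$. There are $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\in\Xi$ such that, for all $A\in\mathbb R^n$,*

$$\Big\|\sum_jA_j\Pi(\phi(\boldsymbol\xi_j)-o)\Big\|^2\ge\tfrac12\,n\Lambda_{4n+2}\|A\|_2^2 .$$

*(c) Let $\Xi=[0,1]^d$. For a Matérn kernel of Sobolev order $s>d/2$, both $\Lambda_n$ and $\bar\Lambda_n$ have order $n^{-2s/d}$. For a Gaussian kernel, both equal $\exp\{-\Theta(n^{1/d}\log n)\}$ as $n\to\infty$.*

## 3 Analysis of the model

### 3.1 Failure of the unenlarged ball

**Theorem 3 (Zero enlargement fails).** *Let $M=1$, let the kernel have infinite rank, and fix a sequence of sample sizes tending to infinity with $\tau^\pm\le1/3$. There is a single pair $\Psi^+,\Psi^-$ with the following properties.*

*(i) At every sample size, with probability at least $1-2e^{-2N^-/9}$, the solution has $t>0$ and $\operatorname{err}^+_0\ge1/2$. In the inclusive-only model, $\operatorname{err}^+_0\ge1/2$ almost surely.*

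*(ii) Along a subsequence, $\operatorname{err}^+_0\to1$ in probability.*

The conclusion holds however small the nominal level $\tau^+$ is. Every integrally strictly positive definite kernel on an infinite $\Xi$ has infinite rank, so the theorem applies to the kernels assumed in [10, 12].

### 3.2 Two-sided out-of-distribution guarantees

**Theorem 4 (Mean guarantee).** *There is a constant $C$ such that, for every integer $n\ge\max\{1,\log N\}$ and all $\Psi^+,\Psi^-$,*

$$\gamma>C\,\frac nN\,\bar\Lambda_n\quad\Longrightarrow\quad \overline{\operatorname{err}}^{\,\pm}_\gamma\le\tau^\pm+\frac{9(M+2)\,n}{N^\pm}.$$

If $k$ has finite rank, then $\bar\Lambda_n=0$ for large $n$, and we may let $\gamma\downarrow0$. Together with Theorem 3, this gives the finite-rank dichotomy stated in the introduction.

The idea of the proof is that deleting a boundary cluster can move its own residual far only if it moves most other boundary residuals little. Many large displacements therefore produce a large diagonally dominant matrix, whose determinant is too large for the spectrum of the kernel.

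**Theorem 5 (High-probability guarantee).** *For every integer $n\ge1$, every $\gamma>0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, any solution with $t>0$ satisfies*

$$\operatorname{err}^\pm_\gamma\le\tau^\pm+C\Big(\frac{\Lambda_n}{\gamma}\Big)^2+C\sqrt{\frac{n+\log(1/\delta)}N}.$$

Here $\Lambda_n$ appears in place of $\sqrt{\Lambda_n}$ because the center has small coefficients, and not merely a bounded norm. That expansions with constrained coefficients benefit twice from eigenvalue decay is an idea going back to [15].

### 3.3 The critical enlargement

**Theorem 6 (Lower bound).** *Let $M=1$ and $\tau^\pm\le1/3$. There are constants $c,C$ with the following property. If the integer $n$ and the enlargement $\gamma$ satisfy*

$$C\sqrt{N\log N}\le n\le cN,\qquad 0<\gamma\le c\,\frac nN\,\Lambda_{4n+2},$$

*then there are finitely supported $\Psi^+,\Psi^-$ such that $t>0$ with probability at least $1-1/N$, and*

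$$\overline{\operatorname{err}}^{\,+}_\gamma\ge\tau^++\frac{n}{100N^+}.$$

**Corollary 7 (Spectral law).** *Let $M=1$, $\tau^\pm\le1/3$ and $C\sqrt{(\log N)/N}\le\varepsilon\le c$. Then*

$$c\,\varepsilon\,\Lambda_{\lceil C\varepsilon N\rceil}\ \le\ \gamma^\star(\varepsilon)\ \le\ C\min\Big\{\varepsilon\,\bar\Lambda_{\lceil c\varepsilon N\rceil},\ \varepsilon^{-1/2}\Lambda_{\lceil c\varepsilon^2N\rceil}\Big\}.$$

*On $\Xi=[0,1]^d$ this gives, uniformly over the stated range of $\varepsilon$,*

$$\gamma^\star(\varepsilon)\asymp\varepsilon\,(\varepsilon N)^{-2s/d}\quad\text{(Matérn)},\qquad \log\frac1{\gamma^\star(\varepsilon)}\asymp(\varepsilon N)^{1/d}\log(\varepsilon N)\quad\text{(Gaussian)}.$$

**Remark 1 (Consequences for decisions).** If the target lies in $\mathcal U_\gamma$, its expected cost is at most the worst case over $\mathcal U_\gamma$, simultaneously for all decisions. Theorems 4 and 5 therefore bound the probability that the certificate from (1.1) fails. For a Gaussian kernel and any fixed $p>0$, the enlargement $\gamma=N^{-p}$ leaves an excess mean error of at most $O((\log N)^d/N)$. With $\gamma=0$, the error can approach one.

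## 4 Concluding remarks

Some enlargement is necessary for coverage over all meta-distributions, but the amount is far below $N^{-1/2}$ and is determined by the spectrum of the kernel. The upper bounds need no lower bound on Gram eigenvalues, no interior kernel weights and no strict complementarity.

Several questions remain open. Our lower bounds concern a single kernel, and learning the weights might lower the critical enlargement by discarding rough kernels. Theorem 6 uses exclusive clusters in an essential way, so it does not settle the rate for the inclusive-only model. It also leaves out tolerances below $\sqrt{(\log N)/N}$. Finally, we have isolated the error caused by observing finitely many clusters. Estimating each embedding from finitely many observations requires a separate correction.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Put $S=\sum_m\beta_m\|z_m\|^2$, and use the variables $\boldsymbol\beta$, $(\beta_mz_m)_m$, $R^2-S$ and $t$. All residuals are linear in these variables, and $S$ is a sum of perspectives of squared norms. Hence $J$ is convex, and a minimizer with $t>0$ also solves the relaxed problem.

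Let $\mathcal L(\vartheta,\alpha)$ be $J$ with each $(r_j)_+$ replaced by $\alpha_jr_j$. Then $J=\max_\alpha\mathcal L$, the maximum being over the unit cube. The function $\mathcal L(\cdot,\alpha)$ is bounded below only if the coefficients of $R^2$ and $t$ vanish, which is condition 1. In that case $\sum_j\varsigma_jw_j\alpha_j=N\nu$. Completing the square gives

$$\mathcal L(\vartheta,\alpha)=N\nu\sum_m\beta_m\|z_m-\hat z_m\|^2+2\lambda\|\boldsymbol\beta\|^2+\ell(\boldsymbol\beta),\tag{A.1}$$

where $\hat z_m$ is as in condition 3 and $\ell$ is linear.

For fixed $\boldsymbol\beta$, the centers may be restricted to the span of the embeddings. The problem is then a convex quadratic program, bounded below by (A.1). Its minimum is attained at centers of the form in condition 3, with $R^2$ and $R^2+t$ equal to order statistics of the squared distances. These parameters range over a compact set as $\boldsymbol\beta$ varies, so a relaxed minimizer exists.

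The function $\mathcal L$ is convex in the new variables and affine on the compact cube. By the minimax theorem [8], each relaxed minimizer belongs to a saddle point $(\hat\vartheta,\alpha)$. This gives conditions 1–3. Since $\hat{\boldsymbol\beta}$ minimizes $2\lambda\|\boldsymbol\beta\|^2+\ell(\boldsymbol\beta)$ on the simplex, (A.1) yields $\mathcal L(\vartheta,\alpha)\ge J(\hat\vartheta)+\mathcal E(\vartheta)$, which is (2.1).

If $M=1$, conditions 1 and 3 give (A.1) with $\boldsymbol\beta=1$, and condition 2 gives $J(\hat\vartheta)=\mathcal L(\hat\vartheta,\alpha)$. Thus (2.1) follows directly. ∎

### A.2 Proof of Lemma 2

(a) Jensen's inequality gives $\mu_{\mathbb P}\otimes\mu_{\mathbb P}\preceq\int\phi\otimes\phi\,\mathrm d\mathbb P$. Sum this over the $T$ distributions. The sum on the left has the same nonzero eigenvalues as the Gram matrix for $k$, which in turn dominates the Gram matrix for each $k_m$.

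(b) Assume $\Lambda_{4n+2}>0$. By the law of large numbers in Hilbert–Schmidt norm, there are $T$ points whose empirical second-moment operator has $\operatorname{eig}_{4n+2}\ge\Lambda_{4n+2}/2$. Replacing their features by $x_i=\Pi(\phi(\boldsymbol\xi_i)-o)$ changes the feature matrix by rank at most two. Hence

$$\operatorname{eig}_{4n}\Big(\sum_ix_i\otimes x_i\Big)\ge T\Lambda_{4n+2}/2 .$$

Project the $x_i$ onto the leading $4n$ eigenvectors and whiten them. This gives $v_i\in\mathbb R^{4n}$ with $\sum_{i=1}^Tv_iv_i^\top=I$.

The restricted invertibility theorem [16], applied to the identity operator with parameter $1/2$, states that some $n$ of these vectors satisfy $\|\sum A_jv_j\|^2\ge(n/T)\|A\|_2^2$ for all $A$. Undoing the whitening proves (b).

(c) If every $\phi(\boldsymbol\xi)$ is within squared distance $E$ of one $n$-dimensional subspace, the eigenvalues after the $n$-th sum to at most $E$ under every measure. Hence $\Lambda_{2n}\le E/n$.

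For the Matérn kernel, interpolation on a grid gives $E=O(n^{1-2s/d})$ [18, Chapter 11]. Under Lebesgue measure, the eigenvalues are comparable to the squared approximation numbers of $H^s\hookrightarrow L^2$, which have order $n^{-2s/d}$ [7].

The Gaussian kernel $e^{-a|\boldsymbol\xi-\boldsymbol\zeta|^2}$ has the orthonormal basis $\{(2a)^{|\iota|}/\iota!\}^{1/2}\boldsymbol\xi^\iota e^{-a|\boldsymbol\xi|^2}$, indexed by multi-indices $\iota$. Keeping $|\iota|<p$ gives dimension at most $p^d$ and $E\le(2ad)^p/p!$.

For the converse, consider polynomials of degree less than $p$ in each variable. Expansion in Legendre polynomials bounds their coefficient norm by $C^p$ times their $L^2$ norm. The min–max principle therefore gives $\Lambda_{p^d}\ge C^{-p}(p!)^{-d}$.

In both cases, the estimate for $\bar\Lambda_n$ follows by averaging logarithms. ∎

### A.3 Proof of Theorem 3

**Construction.** Choose $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ with linearly independent features. Put $\mathbb P^0=\sum_i2^{-i}\delta_{\boldsymbol\xi_i}$ and $o=\mu_{\mathbb P^0}$. Gram–Schmidt applied to the vectors $\phi(\boldsymbol\xi_i)-\phi(\boldsymbol\xi_1)$, $i\ge2$, gives an infinite orthonormal system. Each member is the embedding of a signed measure of total mass zero whose absolute value is at most a multiple of $\mathbb P^0$.

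Reserve one member $e$, and choose $R_1>0$ so that $o\pm R_1e$ are embeddings of probability measures. Let $\Psi^-$ be uniform on these two measures.

Arrange other members into blocks $(f_{l,j})_{j\le q_l}$, $l\ge1$, with $q_l\to\infty$. Let

$$x=\sum_{l\ge1}\kappa_l\,\sigma_l\,f_{l,J_l},$$

where the signs $\sigma_l$ and the indices $J_l\le q_l$ are independent and uniform. Choose $\kappa_l>0$ so small that the signed measure representing each $\kappa_lf_{l,j}$ has absolute value at most $2^{-l}\mathbb P^0$, and that $R_0^2:=\sum_l\kappa_l^2<R_1^2$. Then $o+x$ is the embedding of a random probability measure, whose law we take as $\Psi^+$. The vector $x$ is symmetrically distributed, and $\|x\|=R_0$.

**Part (i).** By Hoeffding's inequality, with the stated probability each exclusive atom occurs at least $N^-/6\ge a^-/2$ times. Give each atom total multiplier $a^-/2$.

Let the inclusive multipliers minimize $\|\sum_i\alpha_ix_i\|$ subject to $0\le\alpha_i\le1$ and $\sum_i\alpha_i=a^+$. Put $u=(N\nu)^{-1}\sum_i\alpha_ix_i$, so that $u\perp e$. Optimality gives a number $\rho$ such that

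$$\alpha_i>0\Rightarrow\langle u,x_i\rangle\le\rho,\qquad \alpha_i<1\Rightarrow\langle u,x_i\rangle\ge\rho.\tag{A.2}$$

Take

$$z=o+u,\qquad R^2=R_0^2+\|u\|^2-2\rho,\qquad t=R_1^2-R_0^2+2\rho .$$

The score of $o+x$ is $2(\rho-\langle u,x\rangle)$, and the exclusive residuals vanish. Conditions 1–3 of Lemma 1 hold. Consequently every relaxed minimizer has this center, a radius of this form with $\rho$ satisfying (A.2), and $t\ge R_1^2-R_0^2+2\rho$.

Almost surely, the sample indices $J_l$ are all distinct at some level $l$. The $x_i$ are then linearly independent, so $u\ne0$, and

$$0<N\nu\|u\|^2=\sum_i\alpha_i\langle u,x_i\rangle\le a^+\rho .$$

Thus $\rho>0$ and $t>0$, so the relaxed minimizers are exactly the minimizers of (HIEDC). By symmetry, the coverage $\Pr\{\langle u,x\rangle\ge\rho\}$ is at most $1/2$.

**Part (ii).** We specify the block sizes recursively. Call $(\sigma_{l'},J_{l'})_{l'<l}$ the *pattern* of $x$ at level $l$. Given the earlier block sizes, there are finitely many equally likely patterns, say $Q$.

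Choose a sample size from the given sequence, with $N^+\ge l$, so large that with probability at least $1-1/l$ every pattern count is within a factor $1\pm1/l$ of $N^+/Q$. Then choose $q_l\ge l(N^+)^2$. With probability at least $1-1/l$, the level-$l$ indices in the sample are distinct. Finally, let the scales decrease so fast that

$$T_l:=\sum_{l'>l}\kappa_{l'}^2\le\frac{\kappa_l^2}{lN^+}$$

for the sample size selected at each level $l$.

Let $l\ge5$, and work on these events and on the event in part (i). Put $p_i=\alpha_i/a^+$. Let $p^0$ give each pattern total weight $1/Q$, shared equally among its sample points. Then $p_i^0\le(1+2/l)/N^+$, so $a^+p^0$ is feasible. The components of $\sum p_i^0x_i$ below level $l$ cancel. By the minimality of $p$,

$$\kappa_l^2\|p\|^2\le\Big\|\sum p_ix_i\Big\|^2\le\Big\|\sum p_i^0x_i\Big\|^2\le\kappa_l^2\|p^0\|^2+T_l .$$

It follows that $\sum_i(p_i-1/N^+)^2\le3/(lN^+)$. At most $12N^+/l$ points therefore have $p_i<1/(2N^+)$. Hence all but a fraction $24/l$ of the patterns contain a point with $p_i\ge1/(2N^+)$.

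Suppose a new $x$ has the same pattern as such a point $x_i$, and has a level-$l$ index not seen in the sample. Then

$$\Big\langle\sum_jp_jx_j,\ x_i-x\Big\rangle\ge\kappa_l^2p_i-2T_l>0 .$$

By (A.2), $\langle u,x\rangle<\rho$, so the new distribution is not covered. Thus $\operatorname{err}_0^+\ge1-25/l$ with probability tending to one. ∎

### A.4 Proof of Theorem 4

Fix one family, with budget $a$ and weight $w$. Add one independent cluster to it, keeping the coefficients of $J$ fixed. Let $\hat\vartheta$ and $\alpha$ be given by Lemma 1 for the augmented sample. All cluster indices below belong to the chosen family.

Deleting cluster $i$ leaves a sample that has the original law and is independent of the deleted cluster. Let $\vartheta^i$ be the solution returned for that sample, and let $r_j^i$ be the residual of cluster $j$ under $\vartheta^i$. Put

$$V=\{i:\ t^i>0,\ r_i^i>\gamma\}.$$

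Then $\overline{\operatorname{err}}^{\,\pm}_\gamma=\mathbb E|V|/(N^\pm+1)$. With $q=(M+2)n$, it suffices to prove that every sample satisfies

$$|V|\le a+1+8q.\tag{A.3}$$

**Step 1: a deletion inequality.** For $i\in V$, the point $\vartheta^i$ minimizes the relaxed objective without cluster $i$. Hence $J(\vartheta^i)\le J(\hat\vartheta)+wr_i^i$. Combining this with (2.1) gives

$$\mathcal E(\vartheta^i)+w\sum_{j\ne i}\big[(r_j^i)_+-\alpha_jr_j^i\big]\le w\,\alpha_ir_i^i .\tag{A.4}$$

Each bracket is at least $\alpha_j(1-\alpha_j)|r_j^i|$.

Suppose $i\in V$ and $\alpha_i=0$. Then $\mathcal E(\vartheta^i)=0$, so $r_j^i-\hat r_j$ does not depend on $j$. Also $r_j^i\le0$ for every other $j$ with $\alpha_j=0$. Thus $i$ is the unique maximizer of $\hat r_j$ among the clusters with zero multiplier, and there is at most one such $i$.

With $S=\{i\in V:0<\alpha_i<1\}$, we obtain

$$|V|\le1+a+\sum_{i\in S}(1-\alpha_i).$$

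Assume that (A.3) fails, so that the last sum exceeds $8q$.

**Step 2: a diagonally dominant submatrix.** For $i,j\in S$, put $g_{ji}=r_j^i/r_i^i$. By (A.4),

$$\sum_{j\in S\setminus\{i\}}(1-\alpha_j)\frac{\alpha_j|g_{ji}|}{\alpha_i}\le1 .$$

We use a weighted form of the random selection argument of [2]. Mark each $j\in S$ independently with probability $(1-\alpha_j)/4$. Retain a marked $i$ if the sum of $\alpha_j|g_{ji}|/\alpha_i$ over the other marked $j$ is at most $1/2$.

This sum has mean at most $1/4$ and is independent of the mark of $i$. By Markov's inequality, $i$ is retained with probability at least $(1-\alpha_i)/8$. So there is a set $I\subset S$ with $|I|=q$ and

$$\sum_{j\in I\setminus\{i\}}\frac{\alpha_j|g_{ji}|}{\alpha_i}\le\frac12\qquad(i\in I).\tag{A.5}$$

Let $\mathbf G=(g_{ji})_{j,i\in I}$. Gershgorin's theorem, applied to $\operatorname{diag}(\alpha)\,\mathbf G\operatorname{diag}(\alpha)^{-1}$, shows that all eigenvalues of $\mathbf G$ are within $1/2$ of one. Hence $|\det\mathbf G|\ge2^{-q}$.

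**Step 3: a factorization.** Define

$$X_j=\Big(\frac{2\mu_{\mathbb P_j}}{\sqrt{N\nu}},\ \frac{(\|\mu_{m,\mathbb P_j}-\hat z_m\|^2)_{m\le M}}{\sqrt{2\lambda}}\Big)\in\mathcal H\oplus\mathbb R^M .$$

Conditions 1 and 3 bound the centers, so $\|X_j\|\le B$ for a constant $B$. Expanding squared distances around $\hat z_m$ shows that the scores of $\vartheta^i$ and $\hat\vartheta$ at $\mathbb P_j$ differ by $\langle v_i,X_j\rangle$ plus a term independent of $j$, where

$$v_i=\Big(-\sqrt{N\nu}\,\big(\beta_m^i(z_m^i-\hat z_m)\big)_m,\ \sqrt{2\lambda}\,(\boldsymbol\beta^i-\hat{\boldsymbol\beta})\Big).$$

We have $\|v_i\|^2\le\mathcal E(\vartheta^i)\le wr_i^i$. Since $\hat r_j=0$ on $S$, it follows that

$$g_{ji}=\langle u_i,X_j\rangle+\theta_i,\qquad\|u_i\|^2\le w/\gamma,$$

for some vectors $u_i$ and numbers $\theta_i$.

Put $L=B\sqrt{w/\gamma}$. If $i$ has the smallest multiplier in $I$ and $j\in I\setminus\{i\}$, then (A.5) gives $1/2\le g_{ii}-g_{ji}\le2L$. Since $g_{ii}=1$, every $i\in I$ therefore satisfies $|\theta_i|\le1+L\le5L$.

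Append the coordinate $5B$ to each $X_j$, and the coordinate $\theta_i/(5B)$ to each $u_i$. The new vectors satisfy $g_{ji}=\langle\tilde u_i,\tilde X_j\rangle$ and $\|\tilde u_i\|^2\le2w/\gamma$.

**Step 4: comparison of determinants.** Let $\mathbf H$ be the Gram matrix of $(\tilde X_j)_{j\in I}$. The square of $\det\mathbf G$ is at most the product of the Gram determinants of the two systems. Hadamard's inequality thus gives

$$4^{-q}\le(2w/\gamma)^q\det\mathbf H .$$

The matrix $\mathbf H$ is $4/(N\nu)$ times a Gram matrix of embeddings, plus a positive semidefinite matrix of rank at most $M+1$. Its trace is at most $26B^2q$. Weyl's inequalities and Lemma 2(a) give

$$\Big(\frac\gamma{8w}\Big)^q\le(26B^2q)^{M+1}\prod_{j=1}^{q-M-1}\frac{4q\Lambda_j}{N\nu}\le(CN)^{M+1}\Big(\frac{4q}{N\nu}\Big)^q\prod_{j=1}^q\Lambda_{\max\{1,\,j-M-1\}} .$$

Because $\max\{1,j-M-1\}\ge\lceil j/(M+2)\rceil$, the last product is at most $\bar\Lambda_n^q$. Take $q$-th roots and use $n\ge\log N$ to get $\gamma\le C(n/N)\bar\Lambda_n$. This contradicts the hypothesis and proves (A.3). ∎

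### A.5 Proof of Theorem 5

Fix one family, and draw $N^\pm$ independent pairs of clusters from its meta-distribution. A fair coin assigns one member of each pair to the training sample and the other to a ghost sample. Before the coins are tossed, list all these clusters together with those of the other family. The list has at most $2N$ members. Let $\mathbf K_m$ be its Gram matrices.

Let $W$ be the span of the constant vector, the diagonals of the $\mathbf K_m$, and the leading $n-1$ eigenvectors of each $\mathbf K_m$. Then $\dim W\le Mn+1$, and $W$ does not depend on the coins.

By Lemma 1, any solution with $t>0$ has score vector

$$\sum_m\beta_m\operatorname{diag}(\mathbf K_m)-\frac2{N\nu}\sum_m\beta_m\mathbf K_m\tilde\alpha+\text{constant}$$

on this list. Here $\tilde\alpha_j=\varsigma_jw_j\alpha_j$ on training clusters and $\tilde\alpha_j=0$ on ghost clusters, so $\|\tilde\alpha\|\le C\sqrt N$.

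By Lemma 2(a), the residuals of the chosen family are within Euclidean distance $C\Lambda_n\sqrt N$ of the corresponding coordinates of some $v\in W$. Call a coordinate *exceptional* if the difference there exceeds $\gamma/2$ in absolute value. There are at most $CN(\Lambda_n/\gamma)^2$ exceptional coordinates.

A nonexceptional ghost cluster with residual above $\gamma$ has $v_j>\gamma/2$. A nonexceptional training cluster with $v_j>\gamma/2$ has positive residual, and Lemma 1 allows at most $a^\pm$ of those.

The sets $\{j:v_j>\gamma/2\}$, $v\in W$, have VC dimension at most $Mn+1$. We apply the chaining bound for VC classes and the bounded differences inequality [6] to the coins. With probability at least $1-\delta/4$, the ghost and training counts of every such set differ by at most $C\sqrt{N(n+\log(1/\delta))}$.

All solutions with $t>0$ have the same weights and the same relevant centers, by (2.1). Their residuals thus differ only by constants within each family. Given the training sample, the Dvoretzky–Kiefer–Wolfowitz inequality shows that, with probability at least $1-\delta/4$, their errors exceed their ghost frequencies by at most $\sqrt{\log(8/\delta)/(2N^\pm)}$. Adding these bounds and taking a union bound over the two families completes the proof. ∎

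### A.6 Proof of Theorem 6

**Step 1: the meta-distributions.** Fix $\boldsymbol\zeta_0,\boldsymbol\zeta_1$ with distinct features, and put

$$o=\tfrac12\big(\phi(\boldsymbol\zeta_1)+\phi(\boldsymbol\zeta_0)\big),\qquad e=\tfrac12\big(\phi(\boldsymbol\zeta_1)-\phi(\boldsymbol\zeta_0)\big).$$

Rescaling the kernel multiplies scores and eigenvalues by the same factor, so we may assume $\|e\|=1$. For $0\le\kappa\le1$ and $|\theta|\le1-\kappa$, the point $o+\kappa(\phi(\boldsymbol\xi)-o)+\theta e$ is the embedding of a probability measure on $\{\boldsymbol\xi,\boldsymbol\zeta_0,\boldsymbol\zeta_1\}$.

Take the points of Lemma 2(b), and set $x_j=\kappa\Pi(\phi(\boldsymbol\xi_j)-o)$ for a small constant $\kappa$. Then

$$\Big\|\sum_jA_jx_j\Big\|^2\ge\tfrac12\kappa^2\Lambda_{4n+2}\|A\|_1^2 .\tag{A.6}$$

Let $y_1,\dots,y_n$ be independent and uniform on $\{\pm2\gamma\}$. Define

$$p_j^+=o+x_j+\Big(\tfrac1{16}-\|x_j\|^2+y_j\Big)^{1/2}e,\qquad p_j^-=o+\frac{x_j}b+\Big(\tfrac14-\frac{\|x_j\|^2}{b^2}+\frac{y_j}b\Big)^{1/2}e .$$

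If $\kappa$ and the constant $c$ are small enough, these are embeddings of probability measures. Identifying measures with their embeddings, we define the meta-distributions as follows.

- $\Psi^+$ gives mass $1/N^+$ to each $p_j^+$. It divides mass $\tau^+-n/(100N^+)$ equally between the two *outliers* $o\pm e/3$. The rest goes to the *anchor* $o+e/4$.
- $\Psi^-$ gives mass $1/N^-$ to each $p_j^-$, and divides the rest equally between the two anchors $o\pm e/2$.

Let $n_j^\pm$ be the number of sampled copies of $p_j^\pm$. Let $G$ be the event that:

- the number of outliers is within $n/400$ of $a^+-n/100$;
- the counts of the two outliers differ by at most $n$;
- the inclusive anchor occurs more than $n$ times, and each exclusive anchor more than $a^-$ times.

Since $\tau^\pm\le1/3$, Hoeffding's inequality and the range of $n$ give $\Pr(G)\ge1-1/N$.

**Step 2: the solution on $G$.** For $u\perp e$, consider the ball with

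$$z=o+u,\qquad R^2=\tfrac1{16}+\|u\|^2,\qquad t=\tfrac3{16}.$$

All anchors have residual zero. The outliers have residual $\frac19-\frac1{16}>\gamma$. The residual of $p_j^+$ is $\rho_j=y_j-2\langle u,x_j\rangle$, and that of $p_j^-$ is $-\rho_j/b$.

Choose $u$ as the unique minimizer, over $e^\perp$, of

$$N\nu\|u\|^2+\sum_j\big[n_j^+(\rho_j)_++n_j^-(\rho_j)_-\big].\tag{A.7}$$

Then $N\nu u=\sum_jA_jx_j$ for some $A_j\in[-n_j^-,n_j^+]$, with $A_j=n_j^+$ if $\rho_j>0$ and $A_j=-n_j^-$ if $\rho_j<0$. In particular $\sum_jA_j\rho_j\ge0$, which gives

$$\Big\|\sum_jA_jx_j\Big\|^2\le N\nu\gamma\|A\|_1 .$$

By (A.6) and the bound on $\gamma$,

$$\|A\|_1\le\frac{2N\nu\gamma}{\kappa^2\Lambda_{4n+2}}\le\frac n{400}.$$

We now assign multipliers, sharing each total equally among the copies of an atom. Each outlier receives multiplier one, and the copies of $p_j^\pm$ receive total $(A_j)_\pm$. On $G$, the remaining inclusive budget lies in $[n/200,n/80]$. Give it to the inclusive anchor.

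The multipliers assigned so far contribute at most $Cn$, in absolute value, to the $e$-component of $\sum_j\varsigma_jw_j\alpha_j(\mu_{\mathbb P_j}-o)$. The remaining exclusive budget is at least $a^--n$. Since $n\le cN$, it can be split into two positive parts, one for each exclusive anchor, so that this component vanishes. The component orthogonal to $e$ is $\sum_jA_jx_j=N\nu u$.

Conditions 1–3 of Lemma 1 now hold. All anchor multipliers are strictly between zero and one, which fixes the radius and the margin. On $G$, this ball is therefore the unique solution of (HIEDC), and

$$\operatorname{err}_\gamma^+=\tau^+-\frac n{100N^+}+\frac Z{N^+},\qquad Z:=\#\{j:\rho_j>\gamma\}.\tag{A.8}$$

**Step 3: symmetry.** We define $Z$ through (A.7) outside $G$ as well. First suppose that the counts $n_j^\pm$ are independent Poisson variables of mean one.

Condition on $n_j^+=n_j^-=0$, an event of probability $e^{-2}$. Then $u$ is independent of $y_j$. The map $(y,n^+,n^-)\mapsto(-y,n^-,n^+)$ preserves the conditional law and sends $u$ to $-u$. Hence, with conditional probability at least $1/4$, both $\langle u,x_j\rangle\le0$ and $y_j=2\gamma$. This shows that $\Pr\{\rho_j>\gamma\}\ge e^{-2}/4$.

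The total variation distance between $\operatorname{Bin}(T,p)$ and $\operatorname{Poi}(Tp)$ is at most $p$ [1]. Given the two family totals, the true counts and the Poisson counts are allocated in the same way. Their laws therefore differ by at most $n/N^++n/N^-$ in total variation. For small $c$, we conclude that $\mathbb EZ\ge0.03n$ under the true law.

The expression for $\operatorname{err}_\gamma^+$ in (A.8) lies in $[0,1]$. Averaging over the sample and over $y$ gives

$$\mathbb E\big[\operatorname{err}_\gamma^+\mathbf 1_G\big]\ge\tau^++\frac{0.02\,n}{N^+}-\frac1N\ge\tau^++\frac n{100N^+}.$$

Some fixed $y$ attains this bound, and $\Pr(G)$ does not depend on $y$. ∎

### A.7 Proof of Corollary 7

For the lower bound, apply Theorem 6 with $n=\lfloor100\varepsilon N^+\rfloor+1$, and note that the error is nonincreasing in $\gamma$. For the first upper bound, apply Theorem 4 with $n=\lceil c\varepsilon N\rceil$. For the second, apply Theorem 5 with $n=\lceil c\varepsilon^2N\rceil$, $\delta=1/N$ and any $\gamma>C\varepsilon^{-1/2}\Lambda_n$, and take expectations.

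The two examples follow from Lemma 2(c). In the Gaussian case, $\log(1/\varepsilon)\le\log(\varepsilon N)$ throughout the stated range, so the prefactor $\varepsilon$ does not change the order of the logarithm. ∎
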